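# Nonlinear Self-Supervised Learning Captures Pure Features at Any Depth and Any Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for self-supervised learning (SSL) usually shows that a model captures the span of the data features. It leaves open whether a neuron captures one feature or a mixture. We answer this question for the optimum of the centered alignment objective with Gaussian augmentation, over all encoders with bounded outputs. For independent features from a class that includes binary, two-cluster and uniform laws, every optimal neuron is the sign of a single feature, in every dimension and at every noise level. The proof rests on a new sharp inequality that extends Borell's noise stability theorem to non-Gaussian signals. A neuron within $\delta$ of the optimum is within $O(\sqrt\delta)$ of a pure one, with a dimension-free constant. Adding a decorrelation penalty identifies features of nearly equal strength up to permutation. For feature densities proportional to $e^{-|s|^p}$, the transition is exact: optimal neurons are pure for $p>2$ and are never pure for $1\le p<2$.

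## 1 Introduction

SSL trains an encoder to give similar outputs on two augmented views of a datapoint. The resulting representations transfer well, so one would like to know what their neurons encode.

Yang et al. (2023) asked which features a nonlinear SSL model learns exactly, and whether it isolates them or only captures mixtures. They studied a one-layer network on data with one label-related feature, one hidden feature and Gaussian augmentation of size $d^{-3/2}$. They found a local minimum whose two weight vectors nearly span both features. Each of those neurons still mixes the two features, and multi-layer networks were left open.

Analyses of unrestricted encoders do not settle the question. Spectral losses are invariant under rotations of the output, so they cannot distinguish features from their mixtures. The sigmoid and tanh outputs of Yang et al. are different, because each lies in a fixed interval. We show that this bound is enough to select individual features. Our results are as follows.

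1. **A sharp inequality.** For admissible features (Definition 1), no bounded function aligns two views better than the sign of the strongest feature. Unless a strongest feature is Gaussian, such signs are the only maximizers (Theorem 1).
2. **Stability and identification.** Near-optimal neurons are nearly pure, at the optimal rate and uniformly in the dimension (Theorem 2). Decorrelated neurons capture distinct features (Theorem 3).
3. **A converse.** For log-concave Gaussian scale mixtures, a mixture of two features beats every function of one (Theorem 4).

## 2 Related Work

**Theoretical analyses for final data representation.** HaoChen et al. (2021) identify optimal representations with eigenfunctions up to a linear map. For independent sources, eigenfunctions separate the sources when their eigenvalues differ (Sprekeler et al. 2014). Our result needs no gap between the features being separated. Klindt, LeCun and Balestriero (2026) allow arbitrary measurable encoders and recover Gaussian latents up to rotation.

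Recovery up to permutation is known with further ingredients:

- an invertible encoder and a learned nonlinear critic (Hyvärinen and Morioka 2017; Gresele et al. 2019);
- non-Euclidean noise with a matching loss (Zimmermann et al. 2021);
- noise variances that change between instances (Smith 2026).

We use fixed isotropic Gaussian noise and the ordinary inner product, and our result already holds for one neuron.

**Theoretical analyses for learning results of SSL.** Liu et al. (2021), Wen and Li (2021) and Yang et al. (2023) describe the weights of specific linear or shallow networks. The last two also analyze training, which we do not. We describe the functions computed by all optimal and near-optimal networks.

**Theoretical guarantees for noise stability.** For Gaussian signals, every half-space is optimal (Borell 1985), and near-optimal sets are near half-spaces (Mossel and Neeman 2015). For uniform bits under bit flips, single coordinates are optimal (Witsenhausen 1975), with stability due to Friedgut, Kalai and Naor (2002). That argument works because the top eigenfunction is two-valued, which is false under Gaussian noise. Kamath, Kumar and Manurangsi (2026) discuss the corresponding problem for other sources.

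The closest antecedent of Theorem 1 is Barthe and Maurey (2000). They use comparison with the Gaussian measure to show that coordinate half-spaces of measure $1/2$ minimize perimeter for certain product measures. Their setting corresponds to vanishing noise. We follow that comparison strategy, and the main new work is a comparison that stays exact at every positive noise level.

## 3 Problem Formulation

### 3.1 Data Distribution

A datapoint $S=(S_1,\dots,S_d)$ has independent symmetric coordinates, called *features*. Its two views are
$$X=S+\rho\xi,\qquad Y=S+\rho\xi',$$
where $\rho>0$ is arbitrary and $\xi,\xi'\sim N(0,I_d)$ are independent of each other and of $S$. A constant feature counts as Gaussian.

**Definition 1 (Admissible feature).** A symmetric real random variable $S$ is *admissible* if the following hold.

- **(A1)** For every $t>0$, the density $e^{-V_t}$ of $S$ plus independent $N(0,t)$ noise has $V_t''$ nondecreasing on $[0,\infty)$.
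- **(A2)** For every 1-Lipschitz $\alpha:\mathbb R\to\mathbb R$, there is a nondecreasing 1-Lipschitz $\alpha^*$ such that $\alpha(S)$ and $\alpha^*(S)$ have the same law.

Condition (A1) says that the posterior variance of $S$ does not increase as the observation moves away from zero. It is a form of the Griffiths–Hurst–Sherman condition (Ellis, Monroe and Newman 1976). Condition (A2) holds when half-lines are isoperimetric.

**Fact 1.** *The following laws are admissible:*

- *(a) $\frac12N(-\tau,s^2)+\frac12N(\tau,s^2)$, for all $\tau,s\ge0$;*
- *(b) densities $e^{-V}$ on a symmetric open interval, where $V$ is even and $C^2$, and $V''$ is nonnegative and nondecreasing in $|x|$.*

Family (b) contains the uniform laws and the densities proportional to $e^{-|x|^p}$ with $p\ge2$.

### 3.2 Model

**The SSL model.** A *neuron* is any Borel function $f:\mathbb R^d\to[0,1]$, such as a sigmoid output of a network of any architecture. Define the alignment
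$$\mathcal A(f,g)=\operatorname{Cov}(f(X),g(Y)),\qquad \mathcal A(f)=\mathcal A(f,f)=\operatorname{Var}\big(\mathbb E[f(X)\mid S]\big).$$
An encoder $F=(f_1,\dots,f_m)$ has loss
$$L(F)=-\sum_j\mathcal A(f_j)+\beta\sum_{j\ne l}\mathcal A(f_j,f_l)^2,\qquad\beta>0.\tag{1}$$

The first term is the population inner-product objective of Yang et al. with centered outputs. Without centering, a constant would be optimal. For an output $N$ of a bias-free tanh network, centering is automatic, and $\mathbb E[N(X)N(Y)]=4\mathcal A(\frac{1+N}2)$. The second term is a redundancy penalty like that of Zbontar et al. (2021).

**Definitions and notations.** Let $\chi_i(x)=\mathbf 1\{x_i>0\}$. The neurons $\chi_i$ and $1-\chi_i$ are called *pure*, and
$$\Delta_i(f)=\min\{\mathbb E|f-\chi_i|,\ \mathbb E|1-f-\chi_i|\}$$
is the distance to them under the law of $X$. The *strength* of feature $i$ is $c_i=\mathcal A(\chi_i)\in[0,\frac14)$. Put
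$$c_*=\max_ic_i,\qquad r_i=\sin(2\pi c_i),\qquad r=\max_ir_i.$$

We write $\varphi$, $\Phi$ and $\bar\Phi$ for the standard Gaussian density, distribution function and tail. For a standard Gaussian pair with correlation $r$, the density is $\varphi_r$ and the distribution function is $\Phi_r$. Finally, $J_r(s,t)=\Phi_r(\Phi^{-1}(s),\Phi^{-1}(t))$.

## 4 Nonlinear SSL Captures Pure Features

### 4.1 The Learning Ability of SSL

**Theorem 1.** *Let all features be admissible. For every $d$, every $\rho>0$ and all neurons $f,g$,*
$$\mathbb E[f(X)g(Y)]\le J_r(\mathbb Ef,\mathbb Eg),\qquad\text{and hence}\qquad\mathcal A(f,g)\le c_*.\tag{2}$$
*Suppose that no feature of strength $c_*$ is Gaussian. Then $\mathcal A(f)=c_*$ if and only if $f$ equals $\chi_i$ or $1-\chi_i$ almost everywhere, for some $i$ with $c_i=c_*$.*

For the stable version, fix $\rho,\gamma>0$ and a weakly compact set $\mathcal K$ of non-Gaussian admissible laws. An example is family (a) with $s$ fixed and $\tau$ in a compact subinterval of $(0,\infty)$. Let $\mathcal M$ be the class of models, of any dimension, in which all features are admissible and every feature with $c_i>c_*-\gamma$ has its law in $\mathcal K$.

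**Theorem 2.** *There are $\delta_0,\kappa>0$, depending only on $(\rho,\gamma,\mathcal K)$, with the following property. In every model in $\mathcal M$, each neuron with $\mathcal A(f)\ge c_*-\delta_0$ satisfies, for some $i$,*
$$\mathcal A(f)\le c_i-\kappa\,\Delta_i(f)^2.$$

The exponent is optimal. Moving the threshold of $\chi_i$ by $t$ gives a distance of order $|t|$ and costs $O(t^2)$ in alignment.

**Theorem 3.** *There are $\omega,C>0$, depending only on $(\rho,\gamma,\mathcal K,\beta)$, with the following property. Consider a model in $\mathcal M$ with $c_1\ge\dots\ge c_d$ and $c_m\ge c_1-\omega$. The minimizers of $L$ are exactly the encoders that are pure on $m$ distinct features of largest total strength. For every encoder $F$, there are distinct $i_1,\dots,i_m$ such that*
$$\sum_{j=1}^m\Delta_{i_j}(f_j)^2\le C\,\big(L(F)-\min L\big).$$

Heavier tails reverse the conclusion.

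**Theorem 4.** *Let $d\ge2$, and let the features be identically distributed and log-concave. Suppose $S_i=R_iG_i$, where $G_i\sim N(0,1)$ and $R_i\ge0$ is nonconstant and independent of $G_i$. Then, for every $\rho>0$, the neuron $\mathbf 1\{x_1+x_2>0\}$ has strictly larger alignment than every neuron that depends on one coordinate.*

Consider $d\ge2$ features with density proportional to $e^{-|s|^p}$. For $p<2$ this law is a Gaussian scale mixture (West 1987). At every noise level we obtain the following.

| Shape | Optimal neurons |
|---|---|
| $p>2$ | Exactly the pure neurons |
| $p=2$ | Every half-space through the origin is optimal |
| $1\le p<2$ | No function of one coordinate is optimal |

### 4.2 Discussion

**Label-related and hidden features.** After centering, the data of Yang et al. have $S_1=\pm1+\rho G_1$, $S_2=\pm\tau/2+\rho G_2$ and $S_i=\rho G_i$ for $i\ge3$. All of these belong to family (a). We have $c_i=\frac14-\mathbb E[\Phi(S_i/\rho)\bar\Phi(S_i/\rho)]$. The function $\Phi\bar\Phi$ and its Gaussian smoothings decrease strictly in the absolute value of their argument, so strength increases strictly with cluster separation.

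For $\tau>2$, the optimal neuron is therefore the pure *hidden* feature. Projecting out its direction and optimizing again gives the pure label-related feature. In any admissible model, repeating this step recovers every feature stronger than all the Gaussian ones, however unequal the strengths are.

**Multi-layer networks and weight decay.** A minimizer of $L(F_\theta)+\alpha\|\theta\|^2$ has excess loss at most
$$\inf_\theta\big(L(F_\theta)-\min L+\alpha\|\theta\|^2\big).$$
This tends to zero with $\alpha$ whenever the architecture approximates pure encoders in $L^1$. Sigmoid networks with biases, of any depth and width at least $m$, do so. Under the assumptions of Theorem 3, their outputs must then become pure. Minimizing an empirical loss that is uniformly within $\epsilon$ of $L$ adds at most $2\epsilon$ to the bound.

**Nonlinear observations.** Suppose the encoder sees $T(X)$ and $T(Y)$ for an unknown injective Borel map $T$. The theorems apply unchanged to $f\circ T$, so the feature directions need not be known.

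### 4.3 Proof Sketch of Main Theorem

We first rearrange a neuron along each coordinate until it is a monotone indicator. We then replace each pair $(X_i,Y_i)$ by a Gaussian pair of correlation $r$ and apply Borell's theorem. Neither step decreases alignment, and neither changes it for a strongest pure neuron.

The difficult point is the replacement. The number $r_i$ is chosen to match one quadrant probability, but the Gaussian pair must dominate all of them. Both partial derivatives of the difference can be written using posteriors of the midpoint $(X_i+Y_i)/2$. A maximum principle for these posteriors rules out minima off the antidiagonal. A sign-change argument handles the antidiagonal.

## 5 Conclusion

**Summary.** For admissible non-Gaussian features, bounded outputs force optimal SSL neurons to be pure, whatever the architecture, dimension or noise level.

**Future work.** We have not shown that gradient descent reaches these optima. The constants in Theorems 2 and 3 come from compactness and are not explicit. Dependent and asymmetric features are not covered.

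# Appendix

We use four published results. In the first two, $G,G'$ are standard Gaussian vectors of any dimension with coordinatewise correlation $r\in(0,1)$.

- **(R1)** (Borell 1985.) For Borel sets $A,B$, we have $\Pr(G\in A,G'\in B)\le J_r(\Pr(G\in A),\Pr(G'\in B))$.
- **(R2)** (Mossel and Neeman 2015, Corollary 1.9 of the arXiv version.) Suppose a neuron has $\mathbb Ef(G)=\frac12$ and $\mathbb Ef(G)f(G')\ge J_r(\frac12,\frac12)-\delta$. Then it is within $C(r)\delta^c$ in $L^1$ of a half-space indicator, where $c>0$ is universal.
- **(R3)** (Bobkov 1996.) A symmetric log-concave law $\mu$ on $\mathbb R$ with distribution function $F$ satisfies $\mu(A+[-t,t])\ge F(F^{-1}(\mu(A))+t)$ for $0<\mu(A)<1$ and $t>0$.
- **(R4)** (Sampford 1953.) The function $\varphi/\Phi$ is convex on $\mathbb R$.

Since $\partial_r\Phi_r=\varphi_r$,
$$J_r(s,t)-st=\int_0^r\varphi_\lambda(\Phi^{-1}(s),\Phi^{-1}(t))\,d\lambda\le\frac{\arcsin r}{2\pi}.\tag{3}$$
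For $r>0$, equality holds only at $s=t=\frac12$. We also use that $|\mathcal A(f,g)-\mathcal A(\tilde f,g)|\le\mathbb E|f-\tilde f|$ for neurons.

## A Proof of Theorem 1

The next two lemmas concern a single feature. They are proved in Appendix D.

**Lemma 1.** *Assume (A2). Let $f^*,g^*$ be indicators of right half-lines, possibly empty or all of $\mathbb R$, with the same means as the neurons $f,g$. Then $\mathcal A(f,g)\le\mathcal A(f^*,g^*)$. If $S$ is nonconstant, $0<\mathbb Ef<1$ and $\mathcal A(f)=\mathcal A(f^*)$, then $f$ is a half-line indicator almost everywhere.*

**Lemma 2.** *Let $S$ be symmetric and satisfy (A1). Let $c$ be its strength and $r=\sin(2\pi c)$. Define $h(x)=\Phi^{-1}(\Pr(X\le x))$ and*
$$W(u,v)=\Phi_r(u,v)-\Pr(h(X)\le u,\ h(Y)\le v).$$
*If $S$ is Gaussian, then $W\equiv0$. Otherwise $W(0,0)=0$ and $W>0$ at every other point of $\mathbb R^2$.*

**Proof of Theorem 1.** We rearrange in the manner of Ehrhard (1983). On each line parallel to axis $i$, replace $f$ by the indicator of the open right half-line with the same mean under the law of $X_i$. Call the result $\mathsf R_if$.

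Condition on the other coordinates of both views. Lemma 1 then shows that applying $\mathsf R_i$ to $f$ and $g$ does not decrease $\mathbb Ef(X)g(Y)$. The operator $\mathsf R_i$ preserves the conditional mean given the other coordinates. It also preserves being nondecreasing in any of them. Thus $f^*=\mathsf R_d\cdots\mathsf R_1f$ and the corresponding $g^*$ are coordinatewise nondecreasing indicators with the original means.

Let $h^{(i)}$ and $W^{(i)}$ be the functions in Lemma 2 for feature $i$. Regard $f^*$ and $g^*$ as functions of the standard Gaussian variables $U_i=h^{(i)}(X_i)$ and $U_i'=h^{(i)}(Y_i)$. One at a time, replace each pair $(U_i,U_i')$ by an independent Gaussian pair of correlation $r$.

At step $i$, given the other coordinates, the two functions are indicators of right half-lines. Call their thresholds $T_i$ and $T_i'$. The marginals do not change, so the expected product increases by
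$$\mathbb E\,W_i(T_i,T_i'),\qquad W_i:=W^{(i)}+\Phi_r-\Phi_{r_i}\ge0.\tag{4}$$
Here $W_i=0$ when a threshold is infinite. After $d$ steps, (R1) gives the first inequality in (2); the case $r=0$ is trivial. Equation (3) gives the second.

The equality statement follows from Theorem 2, whose proof uses only (2). Take $\mathcal K$ to be the laws of the strongest features and $\gamma$ smaller than every nonzero $c_*-c_i$. ∎

## B Proof of Theorem 2

The density of $(X_i,Y_i)$ is a Gaussian convolution. Under weak convergence of the feature law, it therefore converges in $L^1$, and locally uniformly with all derivatives. In particular, $r$ stays in a compact subset of $(0,1)$ over $\mathcal M$.

The qualitative form of the theorem is proved in Appendix D.

**Lemma 3.** *For any sequence of models in $\mathcal M$ and neurons with $c_*-\mathcal A(f)\to0$, we have $\min_i\Delta_i(f)\to0$.*

We also need a correlation bound. Let $\phi$ be bounded with positive variance, and put $\lambda=\operatorname{Corr}(\phi(X),\phi(Y))$. The product of $N$ independent copies of the model belongs to $\mathcal M$ and has the same $r$. On this product, consider the neuron $\mathbf 1\{\sum_l(\phi(x^{(l)})-\mathbb E\phi)>0\}$.

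By the central limit theorem, its alignment tends to $\arcsin(\lambda)/(2\pi)$ and its distance from the pure neurons tends to $\frac12$. Inequality (2) therefore gives
$$\operatorname{Cov}(\phi(X),\phi(Y))\le r\operatorname{Var}\phi(X).\tag{5}$$
Applying Lemma 3 to the same neurons improves the factor $r$ to $r-\gamma'$, with $\gamma'>0$ uniform over $\mathcal M$. The proof of Lemma 3 uses only the unimproved bound (5).

**Proof of Theorem 2.** Suppose the theorem fails. Then there are models and neurons, indexed by $n$, such that
$$\mathcal A(f)\ge c_*-1/n,\qquad \mathcal A(f)>c_i-\Delta_i(f)^2/n\quad\text{for all }i.$$
By Lemma 3, after relabeling and possibly replacing $f$ by $1-f$, we have $f=\chi_1+e$ with $\epsilon:=\mathbb E|e|\to0$. Hence $r-r_1\to0$. We may assume that the law of $S_1$ converges in $\mathcal K$.

*Curvature at the threshold.* Use the coordinate $t=\Pr(X_1\le x_1)-\frac12$, and the corresponding $t'$ for the second view. Let $p(t,t')$ be their joint density and $p_0=p(0,0)>0$. Define
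$$b(t)=\Pr(Y_1>0\mid t)-\tfrac12,\qquad A=b'(0).$$
The function $b$ is odd. It is nondecreasing because the posterior of $S_1$ increases stochastically with $X_1$.

By Lemma 2, $W^{(1)}$ has a minimum at the origin. With $k=(1-r_1^2)^{-1/2}$, its Hessian there in these coordinates is
$$\begin{pmatrix}A-r_1k&k-p_0\\k-p_0&A-r_1k\end{pmatrix}.$$
Thus $A\ge r_1k+|p_0-k|$. This implies both $A\ge r_1p_0$ and $A\ge p_0-\sqrt{(1-r_1)/(1+r_1)}$. Consequently
$$B:=\max\{(r-\gamma')p_0,\ p_0-1\}\ge0$$
stays below $A$ by a positive constant for large $n$. Fix $\theta>0$ such that $A-\theta-(1+\theta)(B+\theta)\ge\theta$ for large $n$. Then fix $\zeta\in(0,\frac12)$ such that
$$|b(t)|\ge(A-\theta)|t|,\qquad|p(t,t')-p_0|\le\theta/2\qquad\text{for }|t|,|t'|\le\zeta.$$

Since $e$ and $b$ have opposite signs,
$$c_1-\mathcal A(f)=2\mathbb E|be|-\mathcal A(e).$$
Split $e=e_0+e_1$, where $e_0=e\,\mathbf 1\{|t|\le\zeta\}$.

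*Errors near the threshold.* Let $Z,Z'$ be the remaining coordinates of the two views. Put
$$m_\pm(z)=\int_{\pm t>0}|e_0(t,z)|\,dt,\qquad m=m_--m_+,\qquad M=\mathbb E[m_+^2+m_-^2].$$
Because $|e_0|\le1$, we have $\int|te_0|\,dt\ge(m_+^2+m_-^2)/2$. Hence $2\mathbb E|be_0|\ge(A-\theta)M$. By Cauchy–Schwarz and the improved form of (5),
$$\begin{aligned}\mathcal A(e_0)&\le p_0\,\mathbb E[m(Z)m(Z')]-(\mathbb Em)^2+\theta M\\&\le(p_0-1)(\mathbb Em)^2+(r-\gamma')p_0\operatorname{Var}m+\theta M\\&\le(B+\theta)M.\end{aligned}$$

*Errors away from the threshold.* Let $\epsilon_1=\mathbb E|e_1|$. Then $2\mathbb E|be_1|\ge2\theta\zeta\epsilon_1$. Applying (2) to $|e_1|$ gives $\mathcal A(e_1)\le J_r(\epsilon_1,\epsilon_1)$. This is $o(\epsilon_1)$ because $r$ stays away from 1.

The form $\mathcal A$ is positive semidefinite, so $\mathcal A(e)\le(1+\theta)\mathcal A(e_0)+(1+\theta^{-1})\mathcal A(e_1)$. Also $\epsilon^2\le4M+2\epsilon_1$. For large $n$ we conclude that
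$$c_1-\mathcal A(f)\ge\theta M+\theta\zeta\epsilon_1\ge\theta\zeta\epsilon^2/4.$$
This contradicts the choice of $f$. ∎

## C Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $\underline c>0$ be the least strength of a law in $\mathcal K$. Choose $\omega>0$ with
$$2\omega\le\min\{\delta_0,\ \beta\underline c^2/4\},\qquad2\omega+2\sqrt{2\omega/\kappa}\le\underline c/2.$$

Call $f_j$ *good* if $\mathcal A(f_j)\ge c_1-2\omega$. Theorem 2 gives each good neuron an index $i_j$ with $c_{i_j}\ge c_1-2\omega$ and $\Delta_{i_j}(f_j)\le\sqrt{2\omega/\kappa}$. Two good neurons with the same index satisfy $|\mathcal A(f_j,f_l)|\ge\underline c/2$, so their penalty term is at least $2\omega$.

Keep one good neuron for each index that occurs, and let $k$ be the number kept. Every other neuron either is not good or can be charged its penalty term with a kept neuron. Its contribution to $L$ is therefore at least $-c_1+2\omega\ge-c_m+\omega$. The kept indices are distinct, so
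$$L(F)\ge-\sum_{i\le m}c_i+\kappa\sum_{j\text{ kept}}\Delta_{i_j}(f_j)^2+(m-k)\omega.$$

Pure neurons on distinct features have no penalty, which shows that $\min L=-\sum_{i\le m}c_i$. Assign distinct unused indices to the remaining neurons. Since $\Delta_i\le1$, the stated bound holds with $C=\max\{1/\kappa,1/\omega\}$. The description of the minimizers follows. ∎

**Proof of Theorem 4.** Scale so that $\rho=1$. The proof of Fact 1 shows that every symmetric log-concave law satisfies (A2). By Lemma 1, it suffices to compare with the neurons $\mathbf 1\{x_1>a\}$.

Let $S_1'$ be an independent copy of $S_1$, and put $M=(S_1+S_1')/2$ and $D=(S_1-S_1')/2$. The alignment of this neuron is
$$\tfrac12\,\mathbb E\big(\Phi(M-a+D)-\Phi(M-a-D)\big)^2.$$
Given $D$, the density of $M$ is even and log-concave. The squared difference is nonincreasing in $|M-a|$. Hence $a=0$ is optimal.

Conditioning on the scales gives
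$$\mathcal A(\chi_1)=\mathbb E\,q(R_1^2),\qquad\mathcal A(\mathbf 1\{x_1+x_2>0\})=\mathbb E\,q\Big(\frac{R_1^2+R_2^2}2\Big),$$
where $q(v)=\frac1{2\pi}\arcsin\frac v{1+v}$. The derivative $q'(v)=[2\pi(1+v)\sqrt{1+2v}]^{-1}$ is strictly decreasing, so the second expectation is strictly larger. ∎

## D Auxiliary Lemmas

### Proof of Fact 1

*Condition (A1).* In family (a), with $v=s^2+t$, we have $V_t''(x)=v^{-1}-(\tau/v)^2\operatorname{sech}^2(\tau x/v)$. This is nondecreasing for $x\ge0$.

In family (b), $-t^3V_t'''(x)$ is the third central moment of the density $q(s)\propto e^{-V(s)-s^2/(2t)+xs/t}$. For $x\ge0$, its mean $m$ is nonnegative. The function $\log q(m+z)-\log q(m-z)$ vanishes at $z=0$ and is concave for $z\ge0$ while $m+z$ is in the support. Hence $q(m+z)-q(m-z)$ is first nonnegative and then nonpositive on $z\ge0$. Its integral against $z$ is zero, so its integral against $z^3$ is at most zero.

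*Condition (A2).* For a law on at most two points, take $\alpha^*$ affine. For the other laws, it suffices to prove the inequality in (R3).

To see this, let $F_\alpha$ be the distribution function of $\alpha(S)$, and set $\alpha^*=F_\alpha^{-1}\circ F$ on the interior of the support. Applying the inequality to $\{\alpha\le\alpha^*(s)\}$ gives $\alpha^*(s+t)\le\alpha^*(s)+t$. Extend $\alpha^*$ by constants outside the support. This settles all symmetric log-concave laws.

For family (a) with $s>0$, scale so that $s=1$. Let a set $A$ have masses $m_1,m_2$ under the two components. Applying (R3) to each gives
$$\mu(A+[-t,t])\ge\tfrac12\big(k(m_1)+k(m_2)\big),\qquad k(m)=\Phi(\Phi^{-1}(m)+t).$$
The function $k$ is concave. For fixed $m_1+m_2$, the right side is thus smallest when $|m_1-m_2|$ is largest. By the Neyman–Pearson lemma this happens for a half-line, where the bound is an equality. ∎

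### Proof of Lemma 1

Scale so that $\rho=1$. We may assume that both means lie in $(0,1)$. Write $\mathbb Ef(s+\xi)=\Phi(\alpha(s))$, and define $\tilde\alpha$ from $g$ in the same way.

The derivative of $\mathbb Ef(s+\xi)$ is $\mathbb E[\xi f(s+\xi)]$. Given the value $\Phi(\alpha(s))$, this derivative is largest in absolute value exactly for half-line indicators, where it is $\pm\varphi(\alpha(s))$. Thus $|\alpha'|\le1$, as in Bakry and Ledoux (1996). Equality at one point forces $f$ to be a half-line indicator.

By (A2) and the Hardy–Littlewood rearrangement inequality,
$$\mathbb Ef(X)g(Y)=\mathbb E\,\Phi(\alpha(S))\Phi(\tilde\alpha(S))\le\mathbb E\,\Phi(\alpha^*(S))\Phi(\tilde\alpha^*(S)).$$

Let $a,b$ be the thresholds of $f^*,g^*$. Since $s-b-\tilde\alpha^*(s)$ is nondecreasing, $\Phi(s-b)-\Phi(\tilde\alpha^*(s))$ changes sign at most once, from negative to positive. It has mean zero, so its product with any bounded nondecreasing function has nonnegative mean. We can therefore replace $\tilde\alpha^*(s)$ by $s-b$ without decreasing the expectation. Replacing $\alpha^*(s)$ by $s-a$ in the same way proves the inequality.

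In the second replacement, the other factor is strictly increasing. Equality therefore forces $\alpha^*(S)=S-a$ almost surely. For an independent copy $S'$, the two sides of $|\alpha(S)-\alpha(S')|\le|S-S'|$ then have the same law, so they agree almost surely. As $S$ is nonconstant, $|\alpha'|=1$ somewhere. ∎

### A lemma on tilted measures

The next proof uses a maximum principle for transport maps in the spirit of Caffarelli (2000), and sign-change comparisons as in Karlin and Novikoff (1963).

**Lemma 4.** *Let $V$ be smooth and even, with $V''$ strictly increasing on $[0,\infty)$ to a finite limit $\ell^2>0$. Let $\pi_y\propto e^{-V(x)+yx}$ be a probability density, and define*
$$h_y(x)=\Phi^{-1}\Big(\int_{-\infty}^x\pi_y\Big),\qquad\eta(y)=-h_y(0).$$

- *(i) For $y\ge0$, $h_y'$ is strictly increasing on $[0,\infty)$, and $h_y'(x)\ge h_y'(-x)$ for $x\ge0$.*
- *(ii) If $a>|b|$ and $x\ge0$, then $h_a'(x)\ge h_b'(x)$.*
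- *(iii) The ratio $\eta(y)/y$ is nonincreasing on $(0,\infty)$.*

**Proof.** Put $w_y=\log h_y'$. From $\varphi(h_y)h_y'=\pi_y$ we obtain $w_y'=h_yh_y'-V'+y$, and then
$$w_y''=e^{2w_y}-V''+w_y'(w_y'+V'-y).\tag{6}$$

As $x\to\infty$, the hazard rate of $\pi_y$ is asymptotic to $\ell^2x$. Hence $h_y\sim\ell x$. The derivative $h_y'$ is that hazard rate divided by $\varphi(h_y)/\bar\Phi(h_y)$, so $h_y'\to\ell$. The same holds at $-\infty$. Thus $w_y\to\log\ell$ at both ends.

*The function $w_y$ has no local maximum.* Suppose $x_0\ge0$ were one. By (6), $e^{2w_y(x_0)}\le V''(x_0)<\ell^2$. The minimum of $w_y$ on $[x_0,\infty)$ is then attained at some $x_1>x_0$. Applying (6) there gives
$$V''(x_1)\le e^{2w_y(x_1)}\le e^{2w_y(x_0)}\le V''(x_0),$$
a contradiction. The case $x_0\le0$ is symmetric. It follows that $w_y$ first decreases strictly and then increases strictly.

*A comparison principle.* Suppose $a>b$ and $w_a-w_b$ has a negative local minimum at $x$. At that point $w_a'=w_b'$, and (6) gives
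$$0\le e^{2w_a}-e^{2w_b}-(a-b)w_a'.$$
Therefore $w_a'(x)=w_b'(x)<0$.

*Part (i).* We have $w_{-y}(x)=w_y(-x)$, which settles $y=0$. For $y>0$, the difference $w_y-w_{-y}$ vanishes at $0$ and at infinity. If it were negative in between, the comparison principle would give $x>0$ with $w_y'(x)<0<w_y'(-x)$. Then $w_y$ would have a local maximum. Hence $w_y(x)\ge w_y(-x)$ for $x\ge0$. The unique minimizer of $w_y$ is therefore nonpositive, which proves (i).

*Notation for the remaining parts.* Fix $y>0$ and write $\eta=\eta(y)>0$. For $x\sim\pi_y$, the variable $g=h_y(x)+\eta$ has law $N(\eta,1)$ and has the sign of $x$. By (i), $x=\psi(g)$ on $\{g\ge0\}$, where $\psi$ is increasing and concave with $\psi(0)=0$. Also by (i), $|x|\ge\psi(|g|)$ on $\{g<0\}$.

Differentiating $\Phi(\eta)=\Pr(x>0)$ in $y$ gives
$$\varphi(\eta)\eta'=\bar\Phi(\eta)\,\mathbb Ex^++\Phi(\eta)\,\mathbb Ex^-.\tag{7}$$
Define $I_\pm=\int_0^\infty g\varphi(g\mp\eta)\,dg$. Explicitly, $I_+=\varphi(\eta)+\eta\Phi(\eta)$ and $I_-=\varphi(\eta)-\eta\bar\Phi(\eta)$.

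*Part (ii).* We have $\partial_yw_y(0)=\eta\eta'-\mathbb Ex$. By (7),
$$\varphi(\eta)\,\partial_yw_y(0)=I_+\mathbb Ex^--I_-\mathbb Ex^+.$$
The ratio $\mathbb Ex^+/I_+$ is the average of $\psi(g)/g$ under the density $g\varphi(g-\eta)/I_+$. The ratio $\mathbb Ex^-/I_-$ is at least its average under $g\varphi(g+\eta)/I_-$. The first density is stochastically larger, and $\psi(g)/g$ is nonincreasing. Hence $\partial_yw_y(0)\ge0$.

It follows that $w_a(0)\ge w_{|b|}(0)=w_b(0)$. If $w_a-w_b$ were negative somewhere on $(0,\infty)$, it would have a negative minimum there. The comparison principle would give $w_a'<0$ at that point, contradicting (i).

*Part (iii).* Let $\mathbb E_+$ denote expectation conditional on $g>0$. Put
$$\theta=\bar\Phi(\eta)/\Phi(\eta),\qquad z=2y\psi(g),\qquad\Lambda(z)=\mathbb E_+[z(\theta+e^{-z})].$$
The identity $\pi_y(-x)=e^{-2yx}\pi_y(x)$ and (7) give
$$\mathbb E_+e^{-z}=\theta,\qquad2y\varphi(\eta)\eta'=\Phi(\eta)^2\Lambda(z).$$

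For $0\le s\le2\eta$, define $z_s=sg+\log(\mathbb E_+e^{-sg}/\theta)$. Each of these satisfies $\mathbb E_+e^{-z_s}=\theta$. Moreover, $z_{2\eta}=2\eta g$ and
$$\Phi(\eta)^2\Lambda(z_{2\eta})=2\eta\big(\bar\Phi(\eta)I_++\Phi(\eta)I_-\big)=2\eta\varphi(\eta).$$
The desired inequality $y\eta'\le\eta$ is thus equivalent to $\Lambda(z)\le\Lambda(z_{2\eta})$. We prove this in three steps.

*Step 1: matching the mean.* The difference $D_s=z-z_s$ is concave in $g$. We have $e^{-z_s}-e^{-z}=D_s\omega_s$, where $\omega_s=\int_0^1e^{-tz-(1-t)z_s}dt$ is positive and strictly decreasing in $g$. Thus $\mathbb E_+[D_s\omega_s]=0$, and $D_s$ changes sign unless it vanishes identically.

If it changes sign only once, at $g_0$, then
$$\omega_s(g_0)\,\mathbb E_+D_s=-\mathbb E_+\big[D_s(\omega_s-\omega_s(g_0))\big]\ne0.$$
This quantity is negative when the change is from positive to negative. Since $D_{2\eta}$ is concave and vanishes at zero, $\mathbb E_+D_{2\eta}\le0$. Jensen's inequality gives $\mathbb E_+D_0\ge0$. Choose $s$ with $\mathbb E_+D_s=0$. Then either $D_s\equiv0$, or $D_s$ has the sign pattern $-,+,-$.

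*Step 2: $\Lambda(z)\le\Lambda(z_s)$.* Only the second case needs proof. Let $t_1<t_2$ be the common values of $z$ and $z_s$ at the two crossings. Choose $A,B$ so that
$$k(t)=te^{-t}+Ae^{-t}+Bt$$
has critical points at $t_1$ and $t_2$. Then $B=(t_2-t_1)/(e^{t_2}-e^{t_1})>0$. The function $e^tk'(t)=1-A-t+Be^t$ is therefore convex, and $k'$ has the sign pattern $+,-,+$.

On each of the three intervals cut out by the crossings, $z$ and $z_s$ lie in the same interval of monotonicity of $k$. Comparing signs gives $k(z)\le k(z_s)$ everywhere. The means of $z$ and $z_s$ agree, as do those of $e^{-z}$ and $e^{-z_s}$. Taking expectations proves the claim.

*Step 3: $\Lambda(z_s)$ is nondecreasing in $s$.* The mean of $N(\eta-s,1)$ conditioned to be positive is
$$m(s)=\eta-s+\varphi(\eta-s)/\Phi(\eta-s).$$
It is convex by (R4). We have
$$\Lambda(z_s)/\theta=2\log(\mathbb E_+e^{-sg}/\theta)+s\big(m(0)+m(s)\big).$$
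The derivative is $m(0)-m(s)+sm'(s)$, which is nonnegative by convexity. ∎

### Proof of Lemma 2

The definition of $r$ gives $W(0,0)=0$. If $S$ is Gaussian, then $(h(X),h(Y))$ is a Gaussian pair, and $W\equiv0$.

Otherwise, $V_t''$ is analytic and nonconstant, so (A1) makes it strictly increasing on $[0,\infty)$. It is at most $1/t$, because $e^{-V_t}$ is a convolution with $N(0,t)$. Its limit is positive, because $e^{-V_t}$ is integrable.

Scale so that $\rho^2=2$. Lemma 4(i), with $V=V_2$ and $y=0$, shows that the odd function $h$ has $h'$ strictly increasing on $[0,\infty)$.

The midpoint $P=(X+Y)/2$ has density $e^{-V_1}$ and is independent of $(X-Y)/2\sim N(0,1)$. Given $X=y$, or given $Y=y$, its density is the $\pi_y$ of Lemma 4 with $V(x)=V_1(x)+x^2/2$. We use $h_y$ and $\eta$ for this potential.

Write $u=h(a)$, $v=h(b)$ and $p=(a+b)/2$. Put
$$\eta_1=h_a(p),\qquad\eta_2=h_b(p),\qquad\tilde\eta_1=\frac{v-ru}{\sqrt{1-r^2}},\qquad\tilde\eta_2=\frac{u-rv}{\sqrt{1-r^2}}.$$
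Given $X=a$, the event $Y\le b$ is the event $P\le p$. The same holds with the views exchanged. Hence
$$W_u=\varphi(u)[\Phi(\tilde\eta_1)-\Phi(\eta_1)],\qquad W_v=\varphi(v)[\Phi(\tilde\eta_2)-\Phi(\eta_2)].\tag{8}$$

*The antidiagonal.* Let $k=\sqrt{(1+r)/(1-r)}$. For $u>0$, equation (8) gives
$$\frac d{du}W(u,-u)=2\varphi(u)\big[\Phi(\eta(a))-\Phi(kh(a))\big].$$
The ratio $\eta(a)/h(a)$ is strictly decreasing, by Lemma 4(iii) and the strict convexity of $h$ on $[0,\infty)$. Also, $W(u,-u)$ vanishes at zero and at infinity. Its derivative must therefore be first positive and then negative. Thus $W(u,-u)>0$ for $u>0$.

*The wedge $u>|v|$.* The density of $(X,P)$ at $(a,p)$ equals the density of $(Y,P)$ at $(b,p)$, since both are $e^{-V_1(p)}\varphi((a-b)/2)$. In terms of the maps $h$, this reads
$$h'(a)\varphi(u)\,h_a'(p)\varphi(\eta_1)=h'(b)\varphi(v)\,h_b'(p)\varphi(\eta_2).$$
In the wedge, $h'(a)>h'(b)$, and Lemma 4(ii) gives $h_a'(p)\ge h_b'(p)$. Therefore $u^2+\eta_1^2>v^2+\eta_2^2$. Since $u^2+\tilde\eta_1^2=v^2+\tilde\eta_2^2$, we obtain
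$$\eta_1^2-\tilde\eta_1^2>\eta_2^2-\tilde\eta_2^2\qquad\text{for }u>|v|.\tag{9}$$

*Excluding other minima.* The function $W$ tends to zero at infinity, because its two distribution functions have equal marginals. It is invariant under exchanging $u,v$ and under negating both.

Suppose $W\le0$ at some nonzero point. Then $W$ has a nonzero global minimizer with $u\ge|v|$. We have already excluded the antidiagonal. At the minimizer, (8) gives $\eta_j=\tilde\eta_j$ for $j=1,2$, so (9) excludes the open wedge.

The remaining case is $u=v>0$. There $\eta_j=\tilde\eta_j>0$. By (8), in a neighborhood we can write
$$\eta_1^2-\tilde\eta_1^2=-\omega_1W_u,\qquad\eta_2^2-\tilde\eta_2^2=-\omega_2W_v,$$
with smooth positive functions $\omega_1,\omega_2$. The integral curve of $(\omega_1,-\omega_2)$ from the minimizer immediately enters the wedge. By (9), the derivative $\omega_1W_u-\omega_2W_v$ of $W$ along the curve is negative there. This contradicts minimality. ∎

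### Proof of Lemma 3

It suffices to prove the claim along a further subsequence of any subsequence. We may thus assume that $r\to r_\infty\in(0,1)$. We use the notation of Appendix A.

*Step 1: $f^*$ is near a half-space.* As a function of $U$, the neuron $f^*$ has covariance at least $c_*-o(1)$ under Gaussian inputs of correlation $r$. By (R1) and (3), its mean tends to $\frac12$.

The Hermite expansion writes this covariance as a power series in $r$ whose coefficients are nonnegative and sum to at most $\frac14$. Replacing $r$ by $r_\infty$ therefore changes it by $o(1)$. After an $o(1)$ correction of the mean, (R2) applies. It gives a unit vector $a$ such that
$$\mathbb E|f^*-H_a|\to0,\qquad H_a=\mathbf 1\{\langle a,U\rangle>0\}.$$
In particular, $\mathcal A(H_a)\ge c_*-o(1)$.

*Step 2: the half-space is nearly pure.* There is $w_0>0$, uniform over $\mathcal M$, such that every $W_i\ge w_0$ on $[1,2]^2$. For laws in $\mathcal K$, this follows from Lemma 2 and compactness. For the other laws, it follows from (3), since $c_i\le c_*-\gamma$.

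By symmetry of the features, $\mathcal A(H_a)$ depends only on the $|a_i|$. We may therefore compute it with $a_i\ge0$. Let $\bar a=\max_i|a_i|$, and suppose $\bar a<1$.

In the replacement procedure for $H_a$, a step with $a_i>0$ has threshold $T_i\sim N(0,(1-a_i^2)/a_i^2)$. Given the features and the common parts of the Gaussian pairs, $T_i$ and $T_i'$ are independent and identically distributed. Jensen's inequality gives
$$\Pr(T_i,T_i'\in[1,2])\ge\Pr(T_i\in[1,2])^2\ge a_i^2\,\varphi\Big(\frac2{\sqrt{1-\bar a^2}}\Big)^2.$$
After all replacements, the covariance of $H_a$ is exactly $c_*$. Summing (4) yields
$$c_*-\mathcal A(H_a)\ge w_0\,\varphi\Big(\frac2{\sqrt{1-\bar a^2}}\Big)^2.$$
Hence $\bar a\to1$, and $\Delta_i(f^*)\to0$ for a suitable index $i$. It follows that $c_*-c_i\to0$, so the law of $S_i$ eventually lies in $\mathcal K$.

*Step 3: undoing the rearrangement.* Put $g=\mathsf R_{i-1}\cdots\mathsf R_1f$ and $\bar f=\mathbb E[f(X)\mid X_i]$. The distance $\Delta_i$ of a neuron depends only on its conditional mean given $X_i$. Every $\mathsf R_j$ with $j\ne i$ preserves that conditional mean. Thus
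$$\mathbb E[g(X)\mid X_i]=\bar f,\qquad\Delta_i(\mathsf R_ig)=\Delta_i(f^*)\to0.$$

Let $Z$ be the other coordinates of $X$, and let $M(z)=\mathbb Eg(X_i,z)$. Then $\mathbb E|M(Z)-\frac12|\le\Delta_i(\mathsf R_ig)\to0$. Define
$$\Gamma(s,z)=\mathbb Eg(s+\rho\xi_i,z),\qquad N=\mathbb E\operatorname{Var}(\Gamma(S_i,Z)\mid S_i).$$
Conditioning on $S_i$ and using (5) gives
$$c_*-o(1)\le\mathcal A(g)\le\mathcal A(\bar f)+rN.$$
Decomposing $\operatorname{Var}\Gamma(S_i,Z)$ in two ways gives
$$\mathcal A(\bar f)+N=\mathbb E\,\mathcal A(g(\cdot,Z))+\operatorname{Var}M(Z)\le c_*+o(1).$$
Since $r$ stays away from 1, these two bounds imply $\mathcal A(\bar f)\ge c_*-o(1)$.

Finally, pass to a subsequence along which the law of $S_i$ converges in $\mathcal K$ and $\bar f$ converges weak-* in $L^\infty(\mathbb R)$ to a neuron $\bar f_\infty$. The Gaussian smoothings of $\bar f$ converge locally uniformly. Hence $\bar f_\infty$ attains the maximal alignment for the limiting law.

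By (2) and (3), its mean is $\frac12$. By Lemma 1, it is a half-line indicator, and so it is pure. On neurons, the $L^1$ distance to a fixed indicator is affine and weak-* continuous. Therefore $\Delta_i(f)=\Delta_i(\bar f)\to0$. ∎
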